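# Model-Free Selection of Predictors and Responses: Minimax Sample Size and Canonical Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many observations are needed to identify both the relevant predictors and the relevant responses, when relevance is defined by conditional independence and no regression model is assumed. For binary data with arbitrary unknown marginals, we determine the minimax sample size up to a power of its own logarithm. The answer covers both dimensions, both sparsity levels and the signal strength. It also depends on the sum of the squared nonlinear canonical correlations. One procedure without tuning parameters attains it in every regime, including dimensions nearly exponential in the sample size. The procedure combines swaps between observations with an expander decomposition of the data.

*Keywords:* Canonical Correlation Analysis; Conditional Independence; Minimax Rate; Response Selection; Selection Consistency

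## 1. INTRODUCTION

Many studies record a large number of outcomes together with a large number of explanatory variables. Both lists may then be redundant. To make this precise, [1] called a set of responses sufficient if the remaining responses are conditionally independent of the predictors given that set. Under normality, they showed that the smallest sufficient set and the relevant predictors are the supports of the canonical loadings. They estimated both consistently in low dimensions, gave numerical evidence for binary data, and asked what can be done when the dimensions far exceed the sample size.

Later work has treated high dimensions within the linear framework. Specifically, [7] obtained optimal estimators of sparse loadings, [11] studied recovery of their supports, and [10] developed response selection for linear regression. Without normality, however, the loadings need not identify the sufficient sets. We show in Section 3 that they fail to do so in the binary example of [1]. Model-free results are available for a single response. The methods of [8] estimate conditional entropies, those of [13] assume a relaxed form of faithfulness, and [2] found the optimal sample size for a noiseless Boolean response. To our knowledge, the sample size for model-free selection on both sides has not been determined.

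We determine it here for binary data. Suppose, for illustration, that there are $s$ relevant variables on each side and that the signal strength is fixed. Let $r-1$ bound the sum of the squared nonlinear canonical correlations. Then, apart from logarithmic factors,
$$2^s\min\{\sqrt r,\ 2^{s/3}\}$$
observations are necessary and sufficient, although the table of relevant variables has $4^s$ cells. In particular, allowing more dependence between the two blocks makes selection harder. Theorems 2 and 3 give the general rate.

The closest earlier results concern a single conditional independence test. The exponents $6/7$ and $7/8$ in our rate first appeared in [3], whose upper bound for a $2\times L\times K$ table is a special case of our formula. Using their test to compare two candidate models would cost $2^{7s/4}$ observations in the illustration above, and they proved that no general test on such a table does better. We avoid this cost by exploiting the sufficiency of the true model. Simulating conditional independence by matching observations also appears in [14], where the conditioning variable is kept in the table. Our main new step is to discard that variable and to show that little signal is lost.

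We use several known tools. These are cell splitting and masking by heavy cells [6], moment matching [3], absolute-value statistics with exponential tails [5], a Fourier formula for their means [4], and repeated expander decomposition [9, 15].

Section 2 presents the method and the theory. Section 3 gives two examples, and Section 4 concludes. The theorems are proved in the Appendix.

## 2. THE SWAP SELECTION METHODOLOGY

### 2.1. A Model-Free Framework

We observe $n$ independent copies of $(X,Y)\in\{-1,1\}^p\times\{-1,1\}^q$. Their law $P$ gives positive probability to every point, but these probabilities may be arbitrarily small. Following [1], a response set $\mathcal N$ is *sufficient* if $X\perp Y_{\mathcal N^c}\mid Y_{\mathcal N}$. Sufficient predictor sets are defined symmetrically. We measure the relevance of single variables by
$$\delta^x_j=E\big|E(X_j\mid X_{-j},Y)-E(X_j\mid X_{-j})\big|,\qquad \delta^y_k=E\big|E(Y_k\mid Y_{-k},X)-E(Y_k\mid Y_{-k})\big|.$$
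The true models are $\mathcal M_T=\{j:\delta_j^x>0\}$ and $\mathcal N_T=\{k:\delta^y_k>0\}$. Dependence within each block is unrestricted, and a relevant variable may act only through an interaction of high order.

### 2.2. Nonlinear Canonical Correlation Analysis

The canonical expansion of [12] is
$$H(x,y):=\frac{P(x,y)}{P(x)P(y)}=1+\sum_{k=1}^{K_0}\lambda_kf_k(x)g_k(y). \tag{1}$$
Here the $f_k(X)$ are centered and orthonormal, as are the $g_k(Y)$, and $\lambda_k\in(0,1]$. The number $K_0$ is the nonlinear analogue of the structure dimension in [1]. Put
$$R=1+\sum_{k=1}^{K_0}\lambda_k^2=\sum_{x,y}\frac{P(x,y)^2}{P(x)P(y)}.$$
The following elementary theorem replaces the population results of [1].

**Theorem 1.** *(1) A response set is sufficient if and only if it contains $\mathcal N_T$. (2) $\mathcal N_T$ consists of the coordinates on which some $g_k$ depends. (3) $R\le K_0+1\le 2^{|\mathcal N_T|}$. (4) If $j\in\mathcal M_T\setminus\mathcal M$, then*
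$$E\big\|P(Y_{\mathcal N_T}=\cdot\mid X_{\mathcal M_T})-P(Y_{\mathcal N_T}=\cdot\mid X_{\mathcal M})\big\|_1\ge\delta_j^x/2 .$$
*All four statements also hold with the two blocks exchanged.*

The proof is in Appendix A.

### 2.3. A Swap Formulation

Let $A$ (a candidate) and $A'$ (a challenger) be subvectors of one block, and let $B$ be a subvector of the other. Suppose we exchange $B$ between observations with the same $A$, and then forget $A$. If $A$ is sufficient, the table of $(A',B)$ is unchanged in law. If $A'$ is sufficient, the change is a graph Laplacian applied to $a'\mapsto P(B=\cdot\mid A'=a')$. It vanishes only if $A$ loses no information, but it can be small when the graph expands poorly. We therefore cut the graph into expanders first.

Put $\ell=\lceil\log_2n\rceil+15$ and $\tau=n/(8\ell)$. Give the observations the arrival times of an independent unit-rate Poisson process. All time windows below are fixed disjoint intervals in $[0,n/2]$. If the process has more than $n$ arrivals there, we return empty models. Let $K$ be the larger of the alphabet sizes of $A$ and $A'$, and let $L$ be that of $B$. The *comparison of $(A,A',B)$ at level $\Lambda$* has three steps.

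**Coloring.** Take the possible values of $A$ and of $A'$ as two disjoint sets of vertices. All pairs $(a,a')$ start uncolored. For $i=1,\ldots,\ell$, use a new window of length $\tau$, and draw an edge for each observation whose pair is uncolored. Let $d(\cdot)$ be the degrees in this multigraph, and let the volume of a set be the sum of its degrees. Make each isolated vertex a class, and put all other vertices in one class. Whenever a class can be divided into parts $S,S'$ joined by fewer than
$$(16\ell)^{-1}\min\{\mathrm{vol}(S),\mathrm{vol}(S')\}$$
edges, divide it. When no division is possible, give color $i$ to every uncolored pair lying within a class. Pairs left after round $\ell$ get color $0$. Write $J$ for the color of $(A,A')$.

**Swapping.** A *design* consists of a matching variable $U$, a set $\mathcal U$ of its values, a recorded variable $W$, and an interval $\mathcal I$. We use

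- $U=(A,J)$, $\mathcal U=\{J=i\}$ and $W=A'$, for each color $i=0,\ldots,\ell$;
- $U=A$ with all its values, and $W=(A,J)$.

Each is combined with $\mathcal I=(0,\tau]$ and with $\mathcal I=(\tau/2,\tau]$. This gives at most $3\ell$ designs.

A *run* of a design uses a window of length $\tau$ containing the queries, and a window of length $\ell\tau$ containing the donors. For each $u\in\mathcal U$, place a pointer at the start of the donor window and treat the queries with $U=u$ in turn. For each query, advance the pointer to the next donor with $U=u$, or by $\tau$, whichever is nearer. If it meets a donor after a waiting time in $\mathcal I$, output a point with an independent fair sign. The point lies in cell $(W_{\rm query},B_{\rm query})$ if the sign is positive, and in cell $(W_{\rm query},B_{\rm donor})$ otherwise. Queries that cannot be completed within the donor window are *lost*.

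**Testing.** Let $N_w$ count the points with first coordinate $w$ in a first run. Let $N'_b$ count the observations with $B=b$ in another window of length $\tau$. With $0/0=0$, put
$$k_w=1+\Big\lfloor KN_w\big/\textstyle\sum N_{w'}\Big\rfloor,\qquad l_b=1+\Big\lfloor LN'_b\big/\textstyle\sum N'_{b'}\Big\rfloor .$$
Make a second run, and send each point in cell $(w,b)$ to one of $k_wl_b$ subcells uniformly at random. Suppose subcell $z$ receives $n_z$ points whose signs sum to $S_z$. Let $e_k$ be the mean absolute value of a sum of $k$ fair signs, and put
$$\Gamma=\sum_z\big(|S_z|-e_{n_z}\big),\qquad V=\sum_zn_z1\{n_z\ge2\}.$$
The comparison rejects if $\Gamma>\sqrt{2\Lambda V}$ for some design.

We can now define the estimator. Assume $p\le q$, exchanging the blocks if necessary, and consider only index sets of size at most $\bar s=\lceil2\log_2n\rceil$.

1. Call $\mathcal N$ refuted if the comparison of $(Y_{\mathcal N},Y_{\mathcal N'},X_{\mathcal M'})$ at level $3\bar s\log(q+1)$ rejects for some $\mathcal N',\mathcal M'$. Let $\widehat{\mathcal N}$ be a smallest unrefuted set.
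2. Call $\mathcal M$ refuted if the comparison of $(X_{\mathcal M},X_{\mathcal M'},Y_{\widehat{\mathcal N}})$ at level $3\bar s\log(p+1)$ rejects for some $\mathcal M'$. Let $\widehat{\mathcal M}$ be a smallest unrefuted set.

If every set is refuted, we take the empty set. All comparisons and designs reuse the same windows.

### 2.4. Consistency Property

Let $s,t\ge1$, $2\le r\le 2^{\min\{s,t\}}$ and $0<\epsilon\le1$. Let $\mathcal P$ be the class of laws with $|\mathcal M_T|\le s$, $|\mathcal N_T|\le t$ and $R\le r$, for which every nonzero $\delta^x_j$ or $\delta^y_k$ is at least $\epsilon$. By Theorem 1, the largest value of $r$ imposes no restriction, and a bound on $K_0$ gives a bound on $R$.

Define $\Psi(K,L,\Lambda)=\Psi_1+\Psi_2+\Psi_3$, where
$$\Psi_1=\frac{\sqrt{KL\Lambda}+\Lambda}{\epsilon^2},$$
$$\Psi_2=\min\left\{\Big(\frac{K^2L^2\Lambda}{\epsilon^4}\Big)^{1/3},\ \Big(\frac{KL(K+L)r\Lambda}{\epsilon^4}\Big)^{1/3}+\Big(\frac{KLr\Lambda}{\epsilon^4}\Big)^{1/2}\right\},$$
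$$\Psi_3=\min\left\{\Big(\frac{K^6Lr\Lambda}{\epsilon^8}\Big)^{1/7},\ \Big(\frac{K^7L^2\Lambda}{\epsilon^8}\Big)^{1/8},\ \frac K\epsilon\right\}.$$
The first term is the cost of detecting a small effect spread over the table. The second arises because frequent cells can mask that effect. The third arises when the other relevant variables in the same block rarely repeat their values. Put
$$\Psi^*=\Psi\big(2^s,2^t,\log(p+1)\big)+\Psi\big(2^t,2^s,\log(q+1)\big).$$

**Theorem 2.** *There is an absolute constant $C$ such that, if $n\ge2$ and $n\ge C(\log n)^{26}\Psi^*$, then*
$$\inf_{P\in\mathcal P}P\big(\widehat{\mathcal M}=\mathcal M_T,\ \widehat{\mathcal N}=\mathcal N_T\big)\ge1-1/n .$$

The proof is in Appendix B. The estimator uses none of $s,t,r,\epsilon$. We have not tried to reduce the power of $\log n$.

### 2.5. Minimax Optimality

Let $n^*$ be the smallest sample size at which some estimator, possibly randomized, recovers $(\mathcal M_T,\mathcal N_T)$ with probability at least $2/3$ for every $P\in\mathcal P$.

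**Theorem 3.** *Let $s,t\ge4$, $p\ge2s$, $q\ge2t$ and $\epsilon\le10^{-4}$. There are absolute constants $c,C>0$ such that*
$$c\,\Psi^*\le n^*\le C\,\Psi^*(\log\Psi^*)^{26}.$$

The upper bound follows from Theorem 2, and the lower bound is proved in Appendix C.

Theorem 3 gives a sharp threshold for the sparsity. Suppose that $s\ge t$, $s\to\infty$ and $\log(1/\epsilon)+\log\log(pq)=o(s)$. Comparing the terms of $\Psi^*$ gives
$$\log_2n^*=o(s)+\begin{cases}(6s+t+\log_2r)/7,&t+\log_2r\le s,\\[2pt] \min\{(s+t+\log_2r)/2,\ 2(s+t)/3\},&t+\log_2r\ge s.\end{cases} \tag{2}$$

## 3. EXAMPLES

**Example 1.** We return to Example 3 of [1], with its $0/1$ coding. Let $\sigma$ be the logistic function. The predictors are independent Bernoulli variables with means $\pi_j$. The responses $Y_1,Y_2$ follow logistic regressions in which $X_1$ has coefficients $3$ and $5$. Each further response has conditional mean $\sigma(Y_1+Y_2)$, so $\mathcal N_T=\{1,2\}$.

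Suppose all linear canonical loadings vanished on the redundant responses. Then the best linear predictor of $X_1$ from $Y$ would involve only $Y_1,Y_2$. Its residual would be orthogonal to $1,Y_1,Y_2$ and $\sigma(Y_1+Y_2)$, which span all functions of $(Y_1,Y_2)$. Hence $E(X_1\mid Y_1,Y_2)$ would be additive.

When $\pi_j=0$ for $j\ge2$, this conditional mean is $\sigma(\kappa+3Y_1+5Y_2)$, where $\kappa\to-\infty$ as $\pi_1\to0$. By strict convexity it is not additive for $\kappa<-8$. Its interaction contrast is a rational function of $\pi$, so it is nonzero for almost every $\pi$. Thus some redundant response has a nonzero population loading. Theorem 2, in contrast, gives consistent selection in this example.

**Example 2.** Let $s=t$ and $p=q$. Then $\Psi^*$ has the order of
$$\frac{\log p+2^s\sqrt{\log p}}{\epsilon^2}+\min\left\{\frac{2^s\sqrt{r\log p}}{\epsilon^2},\ \frac{2^{4s/3}(\log p)^{1/3}}{\epsilon^{4/3}}\right\}.$$
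Take $\epsilon$ fixed and $p$ polynomial in $n$. If the squared canonical correlations have a bounded sum, the largest feasible sparsity is $(1+o(1))\log_2n$. Without that restriction it is $(3/4+o(1))\log_2n$.

## 4. CONCLUSIONS

For binary data, the selection problem posed in [1] can be solved with no regression model and no condition on the marginals. Its minimax sample size is $\Psi^*$, up to logarithmic factors. Those factors remain to be determined. Our procedure searches over all small subsets, so it is not a polynomial-time method. Finally, our lower bound concerns a constraint on $R$, and the stronger constraint $K_0+1\le r$ may permit a smaller sample in some regimes.

## APPENDIX

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $D=KL$ and
$$v_2(n)=\min\{n,\ rn(n+K+L)/D\},\qquad v_3(n)=\min\{K,\ rn/L\}.$$

### Appendix A. Proof of Theorem 1

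A set $\mathcal N$ is sufficient exactly when $H(x,y)=P(x\mid y)/P(x)$ depends on $y$ only through $y_{\mathcal N}$. Since $H$ is defined on the whole cube, this means that $H$ is unchanged by flipping any one $y_k$ with $k\notin\mathcal N$. Invariance under that flip is equivalent to $\delta_k^y=0$. This proves claim (1).

Claim (2) follows from the canonical expansion and the identity $\lambda_kg_k(y)=\sum_xP(x)f_k(x)H(x,y)$. Claim (3) holds because $H$ has rank $K_0+1$ and at most $2^{|\mathcal N_T|}$ distinct columns.

For claim (4), note that
$$\delta_j^x=\sum_{x,y}|P(x,y)-P(x)P(y\mid x_{-j})|=E\|P(Y=\cdot\mid X)-P(Y=\cdot\mid X_{-j})\|_1. \tag{3}$$
As $j\notin\mathcal M$, the triangle inequality and Jensen's inequality bound this by $2E\|P(Y=\cdot\mid X)-P(Y=\cdot\mid X_{\mathcal M})\|_1$. Since $P(y\mid x)=P(y_{\mathcal N_T}\mid x_{\mathcal M_T})P(y_{\mathcal N_T^c}\mid y_{\mathcal N_T})$, the last norm equals the one in the claim. This completes the proof.

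### Appendix B. Proof of Theorem 2

We analyze the procedure with an unlimited supply of observations. This changes probabilities by at most $P\{\mathrm{Poi}(n/2)>n\}\le e^{-n/6}$. Six lemmas treat a single comparison.

**Lemma 1.** *If $B\perp A'\mid A$, the comparison rejects with probability at most $3\ell e^{-\Lambda}$.*

*Proof.* Fix a design. Condition on the coloring, the numbers $k_w,l_b$, and the arrival times and values of $(A,A')$ in the second run. The values of $B$ are then independent with laws $P(B=\cdot\mid A)$. A query and its donor share the value of $A$, and no donor is used twice. Hence the signs are fair and independent given the subcells of all points. Then $\Gamma$ has mean zero, depends on only $V$ signs, and changes by at most $2$ when one sign changes. McDiarmid's inequality gives the bound $e^{-\Lambda}$ for each design. ∎

For Lemmas 2–6, put $m(a)=P(B=\cdot\mid A=a)$ and $m(a')=P(B=\cdot\mid A'=a')$, and assume that
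$$B\perp A\mid A',\qquad \gamma:=E\|m(A')-m(A)\|_1\ge\frac\epsilon2,\qquad E\sum_b\frac{m_b(A')^2}{P(b)}\le r, \tag{4}$$
$$\Lambda\ge1,\qquad \tau\ge Q\,\Psi(K,L,\Lambda),\qquad Q=C_0\ell^{24}. \tag{5}$$
Here $C_0$ is a sufficiently large absolute constant. In particular, $\Lambda\le\tau\epsilon$ and $\log D\le C\ell$.

Fix a coloring and a design, and put $\zeta_u=\tau P(U=u)$. In an *ideal run*, the donor window is extended indefinitely by independent data, so no query is lost. By memorylessness, successive queries with the same $u$ have independent and identically distributed outcomes. Each produces a point with probability
$$\omega(u)=1-e^{-\zeta_u}\quad\text{or}\quad\omega(u)=e^{-\zeta_u/2}-e^{-\zeta_u},$$
according as $\mathcal I$ is $(0,\tau]$ or $(\tau/2,\tau]$. Set $\omega=0$ outside $\mathcal U$. The counts of positive and negative points in an ideal run are therefore independent Poisson variables, with means
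$$\mu_+(w,b)=\frac\tau2E\big[\omega(U)1\{W=w\}m_b(A')\big],\qquad \mu_-(w,b)=\frac\tau2E\big[\omega(U)1\{W=w\}P(b\mid U)\big]. \tag{6}$$
Write $\mu=\mu_++\mu_-$, $\rho=\|\mu\|_1$ and $\Delta=\|\mu_+-\mu_-\|_1$, so that $\Delta\le\rho\le\tau$.

**Lemma 2.** *For any $x>0$, each of the following inequalities fails with probability at most $e^{-x}$.*

*(i) $T\le2ET+x$ and $T\ge ET/2-x$, where $T$ is the sum of a $[0,1]$-valued function over a Poisson process.*

*(ii) $\sum_{i\le k}(EN_i/2-N_i-\log k)_+\le x+1$, for independent Poisson variables $N_1,\ldots,N_k$.*

*(iii) The number of lost queries in a run is at most $x+1$.*

*Proof.* All three follow from Markov's inequality. For (i), use $Ee^T\le e^{2ET}$ and $Ee^{-T}\le e^{-ET/2}$. For (ii), the second bound shows that the exponential of each summand has mean at most $1+1/k$.

For (iii), fix $u$ and write $\zeta=\zeta_u$. Let $N\sim\mathrm{Poi}(\zeta)$ be the number of queries, and let $\tau G$ be the total advance of the pointer in the ideal run. At most $N1\{G>\ell\}$ of these queries are lost. If $\zeta\le2$, we use $G\le N$ to get
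$$E\,e^N1\{G>\ell\}\le e^{-\ell}E\,Ne^{2N}\le\zeta e^{15-\ell}.$$
If $\zeta>2$, we use the fact that $\zeta G$ is a sum of $N$ independent truncated standard exponentials. The same expectation is then at most $e^{-\zeta\ell/2}E(2e)^N\le\zeta e^{15-\ell}$. By independence over $u$, the exponential of the number lost has mean at most $\exp(\tau e^{15-\ell})\le e$. ∎

**Lemma 3.** *Fix a coloring and a design. Let $\bar\rho\ge\max\{\rho,\Lambda\}$ and*
$$v=\Lambda+\min\{\bar\rho,\ r(1+\bar\rho/K)(1+\tau/L)\}.$$
*The design rejects with probability at least $1-Ce^{-\Lambda}$, provided that, for a large absolute constant $C_1$,*
$$\min\big\{\Delta^2/D,\ \Delta^2/\sqrt{D\bar\rho},\ \Delta\big\}\ge C_1\ell^2\sqrt{v\Lambda}. \tag{7}$$

*Proof.* Let $\mu_z$ and $\Delta_z$ be the means of $n_z$ and $S_z$ in the ideal second run.

`The 1st step:` We show that, with probability at least $1-Ce^{-\Lambda}$, the numbers $k_w,l_b$ satisfy
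$$\sum_z\min\{\mu_z,\mu_z^2\}\le C\ell^2v. \tag{8}$$
The variable $W$ has at most $\bar K=(\ell+1)K$ values. Put $\mu(w)=\sum_b\mu(w,b)$, and note that $\sum_w\mu(w,b)\le\tau P(b)$. Call $w$ exceptional if $\mu(w)>4(N_w+\log\bar K)$, and call $b$ exceptional if $\tau P(b)>4(N_b'+\log L)$.

By Lemma 2, with the stated probability, the exceptional rows and columns have total $\mu$-mass at most $C\Lambda$, while $\sum N_w\le3\bar\rho$ and $\sum N_b'\le3\tau$. All other rows and columns then satisfy
$$\mu(w)/k_w\le C\ell(1+\bar\rho/K),\qquad \tau P(b)/l_b\le C\ell(1+\tau/L).$$
By (6), the Cauchy–Schwarz inequality and Jensen's inequality,
$$\sum_{w,b}\frac{\mu(w,b)^2}{\mu(w)\,\tau P(b)}\le E\sum_b\frac{m_b(A')^2+P(b\mid U)^2}{2P(b)}\le r.$$
The subcells of $(w,b)$ have $\sum\mu_z^2=\mu(w,b)^2/(k_wl_b)$. So the non-exceptional cells contribute at most $C\ell^2r(1+\bar\rho/K)(1+\tau/L)$ to (8). The left side of (8) is also at most $\bar\rho$, and (8) follows. We now condition on $k_w,l_b$.

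`The 2nd step:` We bound the mean of the ideal statistic, as in [4]. Write $\Gamma_z=|S_z|-e_{n_z}$. For every integer $k$,
$$|k|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos k\theta}{1-\cos\theta}\,d\theta .$$
Taking Poisson expectations gives
$$E\Gamma_z=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mu_z(1-\cos\theta)}\,\frac{1-\cos(\Delta_z\sin\theta)}{1-\cos\theta}\,d\theta\ge\frac{c\Delta_z^2}{1+\sqrt{\mu_z}+|\Delta_z|}.$$
The inequality comes from restricting to $|\theta|\le(1+\sqrt{\mu_z}+|\Delta_z|)^{-1}$. There are at most $C\ell D$ subcells, and $\sum|\Delta_z|=\Delta$. The Cauchy–Schwarz inequality and (7) therefore give $E\Gamma\ge cC_1\ell\sqrt{v\Lambda}$.

`The 3rd step:` We control the fluctuations. Put $V_z=n_z1\{n_z\ge2\}$. For $0\le\theta\le1$ we claim that
$$\log Ee^{-\theta(\Gamma_z-E\Gamma_z)}\le C\theta^2\min\{\mu_z,\mu_z^2\},\qquad\log Ee^{V_z}\le C\min\{\mu_z,\mu_z^2\}.$$
If $\mu_z\le1$, both follow from $|\Gamma_z|\le V_z$ and $EV_z^2e^{V_z}\le C\mu_z^2$. If $\mu_z>1$, the second follows from $V_z\le n_z$. For the first, note that $\Gamma_z$ is 2-Lipschitz in each of its two Poisson counts. For a 2-Lipschitz function $f$ of a Poisson variable $N$, symmetrization with an independent copy $N'$ gives
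$$Ee^{-\theta\{f(N)-Ef(N)\}}\le E\cosh\{2\theta(N-N')\}\le e^{C\theta^2EN}.$$
Applying this to the two counts in turn proves the claim.

By (8) and Chernoff's bound, $\Gamma\ge E\Gamma-C\ell\sqrt{v\Lambda}$ and $V\le C\ell^2v$ with probability at least $1-2e^{-\Lambda}$. On the event of Lemma 2(iii), removing the lost points changes $\Gamma$ by at most $2(\Lambda+1)$ and does not increase $V$. So the design rejects if $C_1$ is large. ∎

**Lemma 4.** *With probability at least $1-C\ell e^{-\Lambda}$, the coloring has the following properties.*

*(i) $P(J=0)\le C\ell(K+\Lambda)/\tau$.*

*(ii) For each $i\ge1$ there is a map $h_i$ from vertices to $[0,1]^L$, with $h_i(a)=h_i(a')$ on pairs of color $i$, such that*
$$E\big[\|m(A')-h_i(A')\|_11\{J=i\}\big]\le C\ell^2\gamma .$$

*Proof.* Consider round $i$, conditionally on the earlier rounds. Let $\pi_{i-1}$ be the probability of the pairs still uncolored. By Lemma 2(i), the number of edges $M$ is at most $2\tau\pi_{i-1}+\Lambda\le n$.

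Charge each division to the vertices in its part of smaller volume, at most $d(\cdot)/(16\ell)$ per vertex. A vertex is charged at most $\log_2(2M)\le\ell$ times. Hence at most $M/8$ edges join different classes. Apply Lemma 2(i) to all of the at most $(2K)^{2K}$ partitions. This gives
$$\tau\pi_i/2-\Lambda-2K\log(2K)\le M/8 .$$
Thus $\pi_i\le\pi_{i-1}/2+C\ell(K+\Lambda)/\tau$, and iteration proves (i).

On each class of positive volume, let $h_i$ be the coordinatewise median of $m(\cdot)$ under the weights $d(\cdot)$. On isolated vertices put $h_i=0$. A median of nonnegative numbers is at most twice their mean, so $\|h_i\|_1\le2$.

No final class can be divided further. Apply this fact to the level sets of each $m_b$, integrate over the level, and sum over $b$ and over classes. We obtain
$$\sum_{a'}d(a')\|m(a')-h_i(a')\|_1\le16\ell\sum_{\text{edges }(a,a')}\|m(a')-m(a)\|_1\le32\ell(\tau\gamma+\Lambda), \tag{9}$$
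where the last step is Lemma 2(i).

The degrees $d(a')$ are independent Poisson variables, and $\tau P(A'=a',J=i)\le Ed(a')$. Any vertex in a pair of color $i$ has degree at least one. By Lemma 2(ii), therefore,
$$\tau P(A'=a',J=i)\le C\ell\,d(a')+\xi(a'),\qquad \xi\ge0,\quad\sum_{a'}\xi(a')\le2(\Lambda+1).$$
Multiply by $\|m(a')-h_i(a')\|_1\le3$ and sum. Then (9) and $\Lambda/\tau\le2\gamma$ give (ii). ∎

The next lemma is the main step. It shows that the signal survives when $A$ is discarded.

**Lemma 5.** *For a coloring as in Lemma 4, some design satisfies one of*
$$\text{(I)}\ \ \Delta\ge\frac{c\tau\epsilon}{\ell^5};\qquad\qquad\text{(II)}\ \ \Delta\ge\frac{c\tau^2\epsilon^2}{\ell^4(K+\Lambda)}\ \text{ and }\ \rho\le C\ell(K+\Lambda).$$

*Proof.* Put $\bar m=P(B=\cdot\mid A,J)$. Let $g=\|m(A')-\bar m\|_1$ for the color designs, and $g=\|\bar m-m(A)\|_1$ for the designs with $U=A$. Call $u$ rare if $\zeta_u\le1$, and common otherwise. If $\mathcal I=(\tau/2,\tau]$, let $\mathcal E$ be the event that $U\in\mathcal U$ and $U$ is rare. If $\mathcal I=(0,\tau]$, let $\mathcal E$ be the event that $U\in\mathcal U$ and $U$ is common.

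By the triangle inequality, the quantities $Eg1_{\mathcal E}$ sum to at least $\gamma$ over the designs. Fix a design with $Eg1_{\mathcal E}\ge\gamma/(3\ell)$. In the common case, $\omega\ge1/2$ on $\mathcal E$. In the rare case, $\omega(u)\ge\zeta_u/5$ on $\mathcal E$, and $\zeta_u\omega(u)\le1$ for all $u$. As $|\mathcal U|\le K$, the rare case gives
$$E(1_{\mathcal E}/\omega)\le5K/\tau,\qquad\rho\le K. \tag{10}$$

Suppose first that $U=A$. By (6), $\Delta=(\tau/2)E\omega g$. In the common case this gives (I). In the rare case, $g\le2$ and the Cauchy–Schwarz inequality give $\Delta\ge(\tau/4)(Eg1_{\mathcal E})^2/E(1_{\mathcal E}/\omega)$, and (10) gives (II).

Now take the design of color $i$. Let $h$ be either $0$ or, if $i\ge1$, the map $h_i$. On $\{J=i\}$ put
$$y=m(A')-h(A'),\qquad y'=\bar m-h(A).$$
Since $h(A)=h(A')$ on this event, $y'=E(y\mid U)$ and $g=\|y-y'\|_1$. Let $\varphi(x)=\mathrm{sgn}(x)\log(1+nL|x|)$. On $[-1,1]$ we have $|\varphi|\le C\ell$ and
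$$\{\varphi(x)-\varphi(x')\}(x-x')\ge\frac{(x-x')^2}{|x|+|x'|+1/(nL)} .$$
The quantity $\varphi(y_b)$ is a function of the cell $(A',b)$, so we may pair it with $\mu_+-\mu_-$. Using (6) and then $E(y-y'\mid U)=0$,
$$C\ell\Delta\ge\tau E\,\omega\sum_b\varphi(y_b)(y_b-y_b')=\tau E\,\omega\sum_b\{\varphi(y_b)-\varphi(y'_b)\}(y_b-y_b').$$
Every term on the right is nonnegative. With $\Xi=\|y\|_1+\|y'\|_1+1/n$, two applications of the Cauchy–Schwarz inequality give
$$C\ell\Delta\ge\tau E\frac{\omega g^2}{\Xi}\ge\frac{\tau(Eg1_{\mathcal E})^2}{E(1_{\mathcal E}\Xi/\omega)} .$$

In the rare case take $h=0$. Then $\Xi\le3$, and (10) gives (II). In the common case with $i=0$, take $h=0$ again. Then Lemma 4(i) and $\rho\le\tau P(J=0)$ give (II). In the common case with $i\ge1$, take $h=h_i$. Lemma 4(ii) and Jensen's inequality bound the denominator by $C\ell^2\gamma$, which gives (I). ∎

**Lemma 6.** *Under (4) and (5), the comparison rejects with probability at least $1-C\ell e^{-\Lambda}$.*

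*Proof.* We verify (7) for the design given by Lemma 5.

In case (I), take $\bar\rho=\tau$. Since $\tau^2\ge D$, we have $v\le\Lambda+2v_2(\tau)\le3\tau$. The condition $\tau\ge Q\Psi_1$ gives
$$\tau\epsilon\ge\sqrt{Q\tau\Lambda},\qquad\frac{\tau^2\epsilon^2}{\sqrt{D\tau}}\ge Q\sqrt{\tau\Lambda},\qquad\frac{\tau^2\epsilon^2}{D}\ge Q\Lambda .$$
The condition $\tau\ge Q\Psi_2$ gives $\tau^4\epsilon^4/D^2\ge Q\Lambda v_2(\tau)$. Together these imply (7).

In case (II), $\Delta\le\rho$ gives $\tau\epsilon\le C\ell^3(K+\Lambda)$. Since $\tau\epsilon\ge Q\Lambda$, it follows that $\Lambda\le K$ and $\tau\epsilon<QK$. So the minimum in $\Psi_3$ is attained by one of its first two terms, and
$$\tau^8\epsilon^8\ge QK^6L^2\Lambda\,v_3(\tau).$$
Also $\tau^2\epsilon^4\ge Q^2KL\Lambda\ge\tau\epsilon L\Lambda$, so $\tau\ge L\Lambda$ and $\Lambda\le v_3(\tau)$. Take $\bar\rho=C\ell K$. Then $v\le C\ell v_3(\tau)$. As $\Delta\le\bar\rho\le C\ell D$, the left side of (7) is at least
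$$\frac{c\Delta^2}{\ell D}\ge c\,\ell^{-9}\sqrt{Q\Lambda v_3(\tau)} .$$
This implies (7). ∎

We now prove the theorem. Its hypothesis gives $s,t\le\bar s$. The function $\Psi$ is nondecreasing in each argument, and $\Psi(K,L,\kappa\Lambda)\le\kappa\Psi(K,L,\Lambda)$ for $\kappa\ge1$. Hence (5) holds in the applications of Lemma 6 below.

Let $\Lambda=3\bar s\log(q+1)$. By Lemma 1, $\mathcal N_T$ is refuted with probability at most $3\ell(q+1)^{2\bar s}e^{-\Lambda}\le3\ell/n^2$. Any other $\mathcal N$ with $|\mathcal N|\le|\mathcal N_T|$ omits a relevant response. By Theorem 1, the triple $(Y_{\mathcal N},Y_{\mathcal N_T},X_{\mathcal M_T})$ then satisfies (4). By Lemma 6, all such sets are refuted except with probability $C\ell/n^2$. Outside these events, $\widehat{\mathcal N}=\mathcal N_T$.

The same argument applies to the second stage with the fixed set $\mathcal N_T$ in place of $\widehat{\mathcal N}$. The total error probability is at most $C\ell/n^2+e^{-n/6}\le1/n$. This completes the proof.

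### Appendix C. Proof of Theorem 3

Put $K=2^s$, $L=2^t$ and $\Lambda=\log(p+1)$. By symmetry, it suffices to show that $\mathcal M_T$ cannot be recovered with probability $2/3$ if $n\le c_0\Psi_i$ for some $i\in\{1,2,3\}$, where $c_0$ is a small absolute constant.

`The 1st step:` We describe the laws used and reduce the problem to a divergence bound.

Write $X=(A,Z)$, where $A$ has $s-1$ coordinates and $Z$ has $p'=p-s+1\ge5$. Let $B$ be the first $t$ responses, and let the other responses be independent fair signs. The law of $(A,B)$ is proportional to a positive table $F(a,b)$, with margins $F(a)$ and $F(b)$. Given $(a,b)$, the $Z_j$ are independent. A hidden coordinate $Z_{j^*}$ has mean $\vartheta(a,b)\in[-3/4,3/4]$. Every other $Z_j$ has a mean $\theta_j(a)\in[-1/2,1/2]$, and so is irrelevant.

The $K'=K/8$ rows with $a_1=a_2=1$ are called *hard*, and $D'=K'L$. On the other rows all means are zero and
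$$F(a,b)=\frac{1+\frac12\prod_ia_i\prod_kb_k}{3D'} .$$
These rows have total mass $1$ and put mass $1/L$ in each column. Some cells of the hard rows will be called *heavy*. Consider the following conditions, in which $\bar\vartheta(a)=\sum_bF(a,b)\vartheta(a,b)/F(a)$.

(a) The hard cells that are not heavy have total mass at most $1/100$, and each satisfies $F(a,b)\le2F(a)/L$.

(b) The heavy cells have total mass at most $1/2$, and the sum of $F(a,b)^2/\{F(a)F(b)\}$ over them is at most $r/32$.

(c) $\sum_{a,b}F(a,b)|\vartheta(a,b)-\bar\vartheta(a)|\ge2\epsilon$.

These conditions put the law in $\mathcal P$, with $\mathcal M_T$ consisting of $A$ and $Z_{j^*}$. Indeed, the total mass lies in $[1,2]$, so (c) gives $Z_{j^*}$ relevance at least $\epsilon$. For each coordinate of $A$, the pairs of non-hard rows differing in that coordinate have mass at least $2/3$, so (3) gives relevance at least $1/6$. For each coordinate of $B$, the conditional means $\pm1/2$ have equal mass on the non-hard rows, whatever the other responses are. Its relevance is therefore at least $1/4$. Finally, $P(Z_{j^*}=z\mid a)\ge1/8$, so
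$$R\le\frac54+8\sum_{\text{hard}}\frac{F(a,b)^2}{F(a)F(b)}\le\frac54+8\Big(\frac2{100}+\frac r{32}\Big)\le r .$$

We shall draw the parameters from a prior under which (a)–(c) hold with probability at least $0.99$. We then observe a Poisson sample in which cell $(a,b)$ has mean count $8nF(a,b)$. It contains at least $n$ observations with probability at least $1-e^{-3}$, by Lemma 2(i).

Let $\mathbb P_j$ be the law of this sample, averaged over the prior, when $j^*=j$. Let $\mathbb P_0$ be its law when $Z_{j^*}$ is generated like the other $Z_j$. Suppose that
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le(\log p')/10\quad\text{for all }j. \tag{11}$$
For uniform $j^*$, Fano's inequality shows that every estimator of $j^*$ errs with probability at least $0.9-\log2/\log5>0.46$. A selection rule with error at most $1/3$ on $\mathcal P$ would err with probability at most $1/3+0.01+e^{-3}<0.4$.

Since $\log p'\ge c\Lambda$, it suffices to bound the divergence in (11) by $Cc_0\Lambda$. The $\theta_j(a)$ will be independent of each other and of all other parameters. So only the data on $(A,B,Z_{j^*})$ contribute to the divergence.

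`The 2nd step:` Suppose $n\le c_0\Psi_1$. Give every hard cell mass $1/(100D')$, and put $\theta_j=0$. Let $\vartheta=0$ if $b_1=-1$. If $b_1=1$, let $\vartheta=\pm\eta$ with independent fair signs, where $\eta=400\epsilon$. There are no heavy cells. Pairing cells that differ in $b_1$ verifies (c).

Given that a cell contains $k$ observations, its divergence is at most
$$\log\frac{(1+\eta^2)^k+(1-\eta^2)^k}{2}\le\min\{k\eta^2,\ k(k-1)\eta^4\}.$$
Averaging and summing over cells gives $C\min\{n\epsilon^2,n^2\epsilon^4/D\}\le Cc_0\Lambda$.

`The 3rd step:` Suppose $n\le c_0\Psi_2$. If $\Psi_2>D$, then $\Lambda/\epsilon^4>D$ and hence $\Psi_2\le\Psi_1$. So we may assume $n\le D$.

Keep the previous construction except in the hard cells with $b_1=1$. Make each of these heavy independently with probability $\alpha=c_1v_2(n)/D$. A heavy cell has mass $1/(8n)$ and $\vartheta=0$. Any other has mass $16\epsilon/D'$ and $\vartheta=\pm1/2$, with a fair sign. Then (a) holds, and (c) holds if at most half of these cells are heavy.

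A heavy cell has $F(a)\ge c\max\{1/n,1/K\}$ and $F(b)\ge c\max\{1/n,1/L\}$. It therefore contributes at most $CD/\{n(n+K+L)\}$ to the sum in (b). By Markov's inequality, (b) and (c) hold with probability at least $0.99$ if $c_1$ is a small absolute constant.

Put $\zeta=128n\epsilon/D'\le1$. The data in a cell consist of a count $k$ and $k$ signs. Under $\mathbb P_0$, each outcome has probability at least $\alpha e^{-1}2^{-k}/k!$. Its probabilities under the two laws agree if $k\le1$, and otherwise differ by at most $\zeta^k/k!$. The $\chi^2$ divergence of the cell is thus at most
$$\frac e\alpha\sum_{k\ge2}\frac{(4\zeta^2)^k}{k!}\le\frac{C\zeta^4}{\alpha}.$$
Cells are independent, so the divergence in (11) is at most $Cn^4\epsilon^4/\{D^2v_2(n)\}\le Cc_0\Lambda$.

`The 4th step:` Suppose $n\le c_0\Psi_3$. On hard rows, let $\theta_j(a)$ take the values $0,1/2,-1/2$ with probabilities $1/2,1/4,1/4$. Make each hard row, with all its cells, heavy independently with probability $\alpha=c_1v_3(n)/K$.

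A heavy row has mass $1/(8n)$. Its conditional law of $B$ is drawn from the Dirichlet distribution with all parameters $1/L$, and $Z_{j^*}$ is generated like the other $Z_j$.

Any other hard row is called light. It has mass $32\epsilon/K'$ and conditional law
$$P(B=b,Z_{j^*}=z\mid a)=\frac{1+u\beta(b)+z\theta+z\psi\beta(b)}{2L}. \tag{12}$$
Here $\beta$ is a uniformly random $\pm1$ function with sum zero, and
$$(u,\theta,\psi)=(\xi\sigma_1/2,\ \xi\sigma_2/2,\ \sigma_1\sigma_2/8).$$
The variable $\xi$ is Bernoulli$(1/2)$, $\sigma_1$ and $\sigma_2$ are fair signs, and all choices are independent. Then $|\vartheta|\le3/4$. Under $\mathbb P_0$, a light row has the form (12) with $\theta=\xi'\sigma_2/2$ and $\psi=u\theta$, where $\xi'$ is an independent copy of $\xi$.

Condition (a) holds. A light row contributes its mass times $|\psi-u\theta|=1/8$ to the sum in (c). A heavy row contributes at most $L/(8n)$ to the sum in (b). Since $v_3(n)\le rn/L\le n$, Markov's inequality again gives (b) and (c) with probability at least $0.99$.

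Let $p_1$ and $p_0$ be the laws of $k$ observations $(\mathbf b,\mathbf z)$ from a light row under $\mathbb P_j$ and $\mathbb P_0$. Let $p_*$ be their law in a heavy row. By the sign symmetries, the only nonconstant monomials in $(u,\theta,\psi)$ of degree at most three with nonzero mean are $u^2,\theta^2,\psi^2$ and $u\theta\psi$. Under both laws their means are $1/8,1/8,1/64$ and $1/64$. Hence $p_1=p_0$ for $k\le3$. For $k\ge4$ we claim that
$$\sum_{\mathbf b,\mathbf z}\frac{(p_1-p_0)^2}{p_*}\le\frac{C^kk!}{L^2}. \tag{13}$$

If $\mathbf b$ has $d$ distinct entries, the Dirichlet moment formula gives $p_*\ge L^{-d}4^{-k}/k!$. At most $k^2L^{k-1}$ sequences $\mathbf b$ contain a repetition. For these, $d\le k-1$ and $|p_1-p_0|\le(2/L)^k$, so their contribution satisfies (13).

Now consider sequences without repetition, which exist only if $k\le L$. The vector $\mathbf z$ has the same marginal law under $p_1$ and $p_0$, and a repetition has probability at most $k^2/L$. So for each $\mathbf z$, the sum of $p_1-p_0$ over these sequences is at most $k^2/L$ in absolute value. By the symmetry of $\beta$, this sum is shared equally among $L(L-1)\cdots(L-k+1)\ge(L/e)^k$ sequences. Their contribution is therefore at most $2^k(k^2/L)^2e^k4^kk!$. This proves (13).

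A light row has mean count $\zeta=256n\epsilon/K'$, which is at most $Cc_0$ because $\Psi_3\le K/\epsilon$. By (13), the $\chi^2$ divergence of a row is at most
$$\sum_{k\ge4}\frac{(\zeta^k/k!)^2}{\alpha e^{-1}/k!}\cdot\frac{C^kk!}{L^2}\le\frac{C\zeta^8}{\alpha L^2}.$$
Rows are independent, so the divergence in (11) is at most $Cn^8\epsilon^8/\{K^6L^2v_3(n)\}\le Cc_0\Lambda$. This completes the proof of Theorem 3.
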